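# Metric subregularity, redundant inequalities and Fourier–Motzkin elimination

Claude

*Autonomous unpublished manuscript*

**Abstract** The metric subregularity modulus of a linear inequality system can be lowered by adding redundant inequalities. This paper determines how many are needed. We work with the Euclidean norm, normals of length at most one, and a full-dimensional solution set $P\subsetneq\mathbb R^n$ with $m$ facets. Each proper face of $P$ is assigned a point-based number, its aperture. We show that the best error bound constant attainable with $N\ge m$ inequalities lies between $1/\rho$ and $\sqrt n/\rho^{n-1}$, where $\rho$ is the $(N+1)$-th smallest aperture. Both exponents are optimal. We then prove that $N$ inequalities suffice to keep the constant bounded over all invertible affine images of $P$ if and only if $N$ is at least the largest output of irredundant Fourier–Motzkin elimination on $P$, over all choices of coordinates. Moreover, $O(n\log(2mn))$ eliminations in random coordinates yield the constant $3\sqrt n$ with high probability, whatever the coefficients. For $m\ge 2n\ge4$, the worst-case threshold is $(\Theta(m/n))^{\lfloor n/2\rfloor}$.

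**Keywords** Metric subregularity · Linear inequality systems · Hoffman constant · Preconditioning · Fourier–Motzkin elimination

**Mathematics Subject Classification** 90C31 · 49J53 · 15A39 · 52B05

## 1 Introduction

This paper studies how small the *modulus of metric subregularity* of a linear inequality system can be made by rewriting the system with a prescribed number of inequalities. Neither the variables nor the solution set may change. The question belongs to the program built around the relation "radius = 1/modulus" [10], one of whose stated aims is the conditioning of feasibility problems; see [9, Section 5] and [4, Section 1].

We consider consistent finite systems
$$\sigma=\{a_t'x\le b_t,\ t\in T\},\tag{1}$$
where $x\in\mathbb R^n$ and the prime denotes transposition. The space $\mathbb R^n$ carries the Euclidean norm and $\mathbb R^T$ the supremum norm. Let $a$ be the matrix with columns $a_t$, and put $\mathcal G_a(x):=a'x+\mathbb R^T_+$ and $\mathcal F_a:=\mathcal G_a^{-1}$. The *residual* and the *error bound constant* of $\sigma$ are
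$$r_\sigma(x):=\max_{t\in T}[a_t'x-b_t]_+,\qquad H(\sigma):=\sup_{x\notin\mathcal F_a(b)}\frac{d(x,\mathcal F_a(b))}{r_\sigma(x)}.$$
This constant is finite [15], and it is the largest of the subregularity moduli of $\mathcal G_a$ at the points $(z,b)$ with $z\in\mathcal F_a(b)$; see [5]. It also controls algorithms. With unit normals, projecting onto a most violated constraint multiplies the squared distance to the solution set by at most $1-H(\sigma)^{-2}$.

We call $\sigma$ a *description* of a polyhedron $P$ if $\mathcal F_a(b)=P$ and $\|a_t\|\le1$ for all $t$. Our object of study is
$$\kappa_N(P):=\inf\{H(\sigma)\mid \sigma\text{ is a description of }P,\ |T|\le N\}.\tag{2}$$
Unless otherwise stated, $P\ne\mathbb R^n$ has nonempty interior and $m$ facets. Lower-dimensional polyhedra are treated in Remark 2.

For equations, orthonormalization gives $H\le\sqrt n$ without enlarging the system. Inequalities cannot be subtracted from one another, so this remedy is not available. Our starting point is the finding of Camacho, Cánovas, López and Parra [4, Example 3 and Corollary 3] that the modulus may be strictly smaller than the reciprocal of the *radius of robust subregularity*. Their example contains a redundant inequality, and the effect can be arbitrarily large. The wedge
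$$\{\pm\sqrt{1-\varepsilon^2}\,x_1+\varepsilon x_2\le0\},\qquad 0<\varepsilon<1,\tag{3}$$
has radius $\varepsilon$ and modulus $1/\varepsilon$ at the origin. After appending $x_2\le0$, the radius is still $\varepsilon$ but the modulus is at most $\sqrt2$.

We describe this phenomenon for every polyhedron. Theorem 2 estimates $\kappa_N(P)$ from both sides through the *apertures* of the faces of $P$, which play the role of singular values. Our main result, Theorem 4, locates the exact size at which the dependence on the coefficients disappears. Let $\Phi(P)$ be the largest number of distinct inequalities retained in a complete Fourier–Motzkin elimination of $P$, over all choices of coordinates, when redundancies are removed at each stage. Let $\operatorname{Aff}(P)$ be the set of images of $P$ under invertible affine maps. Then
$$\sup_{Q\in\operatorname{Aff}(P)}\kappa_N(Q)<+\infty\quad\Longleftrightarrow\quad N\ge\Phi(P).\tag{4}$$
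Exceeding this threshold by a factor $O(n\log(2mn))$ brings the supremum down to at most $3\sqrt n$. The inequalities which achieve this are produced by elimination in random coordinates (Theorem 3).

Earlier formulae and estimates for error bound constants concern a given system; see [5, 6, 20] and, recently, [7]. The preconditioners in [8, 11, 19] rescale the constraints or change the variables, and they keep the number of constraints. The use of inner and outer measures of cones in the relaxation method goes back to Goffin [12]. It is easy to see that *some* number of inequalities, depending only on $m$ and $n$, gives $H\le\sqrt n$, because the supremum-norm distance to $P$ is the value of a linear program. We are not aware of earlier results on the least such number, or of the equivalence (4).

The relation between angles and random projections used below is classical [13, 21]. The proof of Lemma 6 adapts the link between random conic programs and projections of Gaussian vectors found in [1].

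The paper is organized as follows. Section 2 fixes the notation and recalls the facts needed later. Section 3 introduces apertures and estimates $\kappa_N(P)$. Section 4 relates apertures to elimination and analyzes random elimination. Section 5 proves (4), computes the order of the threshold, and treats preconditioners that do not depend on the right-hand side. Section 6 contains conclusions and open problems.

## 2 Preliminaries

We write conv, cone, bd, ri and rbd for convex hull, conical hull, boundary, relative interior and relative boundary. We set $1/0=\inf\emptyset=+\infty$. For a convex cone $C$, $L_C$ is its linear span, $C^\circ$ its negative polar and $\Pi_C$ the metric projection onto it. By a *pointed cone* we always mean a nonzero polyhedral convex cone containing no line.

Let $h_P$ be the support function of $P$ and $C(z)$ its normal cone at $z$. The family
$$\mathcal C(P):=\{C(z)\mid z\in\operatorname{bd}P\}$$
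has one member for each nonempty proper face of $P$. We use the following standard facts (see [23]).

- The members of $\mathcal C(P)$ are pointed cones with pairwise disjoint relative interiors.
- Every nonzero face of a member is a member. The rays in $\mathcal C(P)$ correspond to the facets of $P$.
- If $C$ corresponds to the face $F$, then $L_C=(F-F)^\perp$, and $\operatorname{ri}C$ consists of the vectors $v$ for which $F$ is the set of maximizers of $v'x$ on $P$.

Following [4], $\mathcal G_a$ is *robustly subregular* at $(z,b)$ if the subregularity moduli of $\mathcal G_{\tilde a}$ at $(z,b+(\tilde a-a)'z)$ stay bounded for $\tilde a$ near $a$. The corresponding radius is the infimum of $\max_t\|\tilde a_t-a_t\|$ over the perturbations that destroy this property. Let $T(z)$ be the set of active indices at $z$.

**Theorem 1** [4, Theorems 5 and 6] *Let $z\in\mathcal F_a(b)$. Then $\mathcal G_a$ is robustly subregular at $(z,b)$ if and only if $d(0,\operatorname{bd}\operatorname{conv}\{a_t,\ t\in T(z)\})>0$. In that case this distance is the radius of robust subregularity.*

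**Remark 1** For a description of $P$ with unit normals and $z\in\operatorname{bd}P$, the radius equals $\max_{\|y\|=1}\min_{t\in T(z)}(-a_t'y)$. This is the largest radius of a ball centered on the unit sphere and contained in the tangent cone to $P$ at $z$. Hence redundant inequalities cannot improve it.

A *flag* $\mathcal V$ is a chain of subspaces $V_1\subset\dots\subset V_n=\mathbb R^n$ with $\dim V_k=k$. Let $\pi_k$ be the orthogonal projection onto $V_k$. The *elimination system* $\sigma(P,\mathcal V)$ consists of the distinct inequalities
$$v'x\le h_P(v),\qquad v\text{ a unit outer facet normal of }\pi_kP\text{ in }V_k,\quad k=1,\dots,n.$$
If $V_k$ is spanned by the first $k$ coordinate functionals, these are the inequalities retained when $x_n,\dots,x_2$ are eliminated in turn and each stage is made irredundant (cf. [16]). They include the facet inequalities of $P$, so they form a description of $P$. We define $\Phi(P)\ge m$ as the largest size of $\sigma(P,\mathcal V)$ over all flags.

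We say that $\mathcal V$ *pierces* a pointed cone $C$ if, for some $k$, $L_C\cap V_k$ is a line that meets $\operatorname{ri}C$. The unit vector of this line lying in $C$ is the *piercing vector*. It does not depend on $k$, since the subspaces are nested.

**Lemma 1** *The normals of $\sigma(P,\mathcal V)$ are exactly the piercing vectors of the cones of $\mathcal C(P)$ pierced by $\mathcal V$. Consequently, $\Phi(P)$ is the largest number of these cones pierced by one flag, and $\Phi$ is constant on $\operatorname{Aff}(P)$.*

*Proof* Let $v\in V_k$ be a unit vector with $h_P(v)<+\infty$. Let $F$ be the face where $v'x$ is maximal and $C$ its normal cone, so that $v\in\operatorname{ri}C$. The face of $\pi_kP$ exposed by $v$ is $\pi_kF$. The vectors of $V_k$ orthogonal to $\pi_kF-\pi_kF$ form the subspace $L_C\cap V_k$. Thus $\pi_kF$ is a facet if and only if this subspace is a line.

Distinct cones have distinct piercing vectors, as their relative interiors are disjoint. Finally, an invertible affine map of $P$ transforms all normal cones by one invertible linear map $S$, and $\mathcal V$ pierces $C$ if and only if $S\mathcal V$ pierces $SC$. □

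If $\theta$ is uniformly distributed on the unit sphere of $\mathbb R^j$, then
$$\Pr\{|\theta_1|\le\tau\}\le\tau\sqrt j,\qquad 0\le\tau\le1.\tag{5}$$
This is clear for $j=1$. For $j=2$ the probability is $(2/\pi)\arcsin\tau$. For $j\ge3$ the density of $\theta_1$ is at most $\sqrt{j/(2\pi)}$.

## 3 On the best modulus for a given number of inequalities

### 3.1 The aperture of a cone

This subsection involves only cones, which will allow us to use it in two settings.

**Definition 1** For a pointed cone $C$ and $y\in\mathbb R^n$, put
$$\beta_C(y):=\max\{y'v\mid v\in\operatorname{rbd}C,\ \|v\|\le1\}.$$
The *aperture* of $C$ is $\rho(C):=\min\{\beta_C(u)\mid u\in C,\ \|u\|=1\}$. The aperture of a face of $P$ is that of its normal cone.

The next lemma is a form of the known duality between the incenter and the circumcenter of a cone (cf. [12, 14]).

**Lemma 2** *Let $C$ be a pointed cone. There is a unit vector $u_C\in\operatorname{ri}C$ such that*
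$$\beta_C(u_C)=\rho(C)\qquad\text{and}\qquad u_C'v\ge0\ \text{ for all }v\in C.$$
*Moreover, $0\le\rho(C)<1$, and $\rho(C)=0$ if and only if $C$ is a ray.*

*Proof* The cone $K:=-C^\circ\cap L_C$ is pointed and spans $L_C$. Let $Y$ be its set of unit vectors. For every unit vector $u\in C$,
$$\sqrt{1-\beta_C(u)^2}=d(u,\operatorname{rbd}C)=\min_{w\in Y}w'u.\tag{6}$$
The first equality holds because $\operatorname{rbd}C$ is closed under nonnegative scaling. The second holds because the ball of $L_C$ with center $u$ and radius $s$ lies in $C$ exactly when $w'u\ge s$ for all $w\in Y$.

Let $p\ne0$ be the point of least norm in $\operatorname{conv}Y$, and put $u_C:=p/\|p\|\in K$. Then $\min_{w\in Y}w'u_C=\|p\|>0$, so $u_C\in\operatorname{ri}C$. Every unit vector $u$ satisfies $\min_{w\in Y}w'u\le p'u\le\|p\|$. By (6), $u_C$ is a minimizer in Definition 1 and $\rho(C)=\sqrt{1-\|p\|^2}$. This vanishes exactly when $Y$ is a singleton, that is, when $\dim L_C=1$. □

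The proof shows that $\rho(C)$ is the sine of the half-angle of the narrowest circular cone containing $K$. For a face of $P$, the cone $-K$ is the cross-section of the tangent cone orthogonal to that face. Apertures are thus *outer* radii, whereas the radius in Remark 1 is an *inner* one.

**Lemma 3** *Let $C\subset\mathbb R^n$ be a pointed cone, and let $\mathcal E$ be a set of nonzero faces of $C$ that includes all extreme rays. Let $y\in C$ and $r\ge0$ satisfy $u_E'y\le r$ for all $E\in\mathcal E$. Then there is a set $\mathcal Z$ of at most $n-1$ nonzero faces of $C$, disjoint from $\mathcal E$, such that*
$$\|y\|\prod_{E\in\mathcal Z}\rho(E)\le\sqrt n\,r.$$

*Proof* For a face $E$, put $D(E):=\max\{y'v\mid v\in E,\ \|v\|\le1\}$. Then $D(C)=\|y\|$ and $D(\{0\})=0$. If $E\neq\{0\}$, its relative boundary is the union of its facets, so some facet $E^-$ satisfies $D(E^-)=\beta_E(y)$. We claim that
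$$\rho(E)D(E)\le D(E^-),\tag{7}$$
$$D(E)^2\le D(E^-)^2+r^2\quad\text{if }E\in\mathcal E.\tag{8}$$

Inequality (7) is clear if $D(E)=D(E^-)$. Otherwise $D(E)$ is positive and is attained at a unit vector $u\in\operatorname{ri}E$. Then $u$ is a local, hence global, maximizer of $y'v$ on the unit ball of $L_E$. So the projection of $y$ onto $L_E$ is $D(E)u$, and
$$D(E^-)=\beta_E(y)=D(E)\beta_E(u)\ge D(E)\rho(E).$$

For (8), take $v\in E$ with $\|v\|\le1$. Since $E$ is pointed, there is a largest $\lambda\ge0$ with $w:=v-\lambda u_E\in E$, and then $w\in\operatorname{rbd}E$. Lemma 2 gives $u_E'w\ge0$, whence $\lambda^2+\|w\|^2\le1$. Therefore
$$y'v\le\lambda r+\|w\|D(E^-)\le\big(r^2+D(E^-)^2\big)^{1/2}.$$

Now consider the chain $C,C^-,(C^-)^-,\dots,\{0\}$, and let $\mathcal Z$ consist of its nonzero members outside $\mathcal E$. The chain contains an extreme ray, so $|\mathcal Z|\le n-1$. Apply (7) to the members of $\mathcal Z$ and (8) to the others. Since apertures are at most one, induction along the chain gives
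$$D(E)\prod_{Z\in\mathcal Z,\ Z\subset E}\rho(Z)\le\sqrt{\dim E}\;r$$
for each member $E$. Take $E=C$. □

### 3.2 An Eckart–Young type theorem

Enumerate $\mathcal C(P)=\{C_1,\dots,C_f\}$ so that the apertures $\rho_i:=\rho(C_i)$ are nondecreasing, and set $\rho_i:=1$ for $i>f$. By Lemma 2, $\rho_1=\dots=\rho_m=0<\rho_{m+1}$. For $N<m$ there is no description with $N$ inequalities, so $\kappa_N(P)=1/\rho_{N+1}=+\infty$.

**Theorem 2** *Let $P\subsetneq\mathbb R^n$ be a full-dimensional polyhedron with $m$ facets. For every $N\ge m$,*
$$\frac1{\rho_{N+1}}\le\kappa_N(P)\le\frac{\sqrt n}{\rho_{N+1}\cdots\rho_{N+n-1}}\le\frac{\sqrt n}{\rho_{N+1}^{\,n-1}}.\tag{9}$$
*In particular, one inequality for each nonempty proper face suffices to obtain $H\le\sqrt n$.*

*Proof* Let $\sigma$ be a description with at most $N$ inequalities. Since $r_\sigma\le d(\cdot,P)$, we have $H(\sigma)\ge1$, which is the lower bound when $N\ge f$.

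Suppose $N<f$. Each $a_t$ lies in the relative interior of at most one $C_i$. Hence some cone $C=C(z)$ among $C_1,\dots,C_{N+1}$ has no $a_t$ in its relative interior. The normals active at $z$ belong to $C$, and therefore to $\operatorname{rbd}C$. For small $\varepsilon>0$, the point $x=z+\varepsilon u_C$ satisfies
$$d(x,P)=\varepsilon,\qquad r_\sigma(x)\le\varepsilon\beta_C(u_C)\le\varepsilon\rho_{N+1}.$$
This proves the lower bound.

For the upper bound, let $\sigma$ consist of the inequalities $u_{C_i}'x\le h_P(u_{C_i})$ with $i\le\min\{N,f\}$. They include all facet inequalities, so $\sigma$ describes $P$. Take $x\notin P$, let $z$ be its projection onto $P$, and put $y:=x-z\in C(z)$. Observe that
$$v'y=v'x-h_P(v)\qquad\text{for all }v\in C(z).\tag{10}$$
So Lemma 3 applies with $r=r_\sigma(x)$ and with $\mathcal E$ the set of selected cones that are faces of $C(z)$. The product of the apertures of at most $n-1$ distinct unselected cones is at least $\rho_{N+1}\cdots\rho_{N+n-1}$. Since $\|y\|=d(x,P)$, the result follows. □

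The next example shows that neither exponent in (9) can be improved.

**Example 1** Let $n\ge2$. The wedge (3), regarded as a subset of $\mathbb R^n$, has $\kappa_2=1/\rho_3=1/\varepsilon$.

For the upper bound, put $c:=\sqrt{1-\varepsilon^2}$ and consider the homogeneous system with
$$a_1=e_1,\qquad a_t=\varepsilon e_t-c\,e_{t-1}\quad(t=2,\dots,n).$$
Its solution set $P$ lies in $\{x_n\le0\}$. The point with coordinates $x_t=(c/\varepsilon)^{t-1}$ has residual at most one in every description with $n$ inequalities. Hence $\kappa_n(P)\ge(c/\varepsilon)^{n-1}$.

Let $C=\operatorname{cone}\{a_t,\ t\in I\}$ with $|I|\ge2$, and let $i<j$ be the two largest indices in $I$. Project $a_i$ and $a_j$ onto the orthogonal complement of the other generators, and let $\psi$ be the angle between the projections. The unit vector $a_j$ is at distance at least $\varepsilon$ from the span of the preceding ones, so $\sin\psi\ge\varepsilon$. The cone $K$ in the proof of Lemma 2 contains two vectors at angle $\pi-\psi$, and thus $\rho(C)\ge\cos(\psi/2)\ge\varepsilon/2$. Therefore
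$$\kappa_n(P)\ge\big(c/(2\rho_{n+1})\big)^{n-1},$$
and (9) shows that $\rho_{n+1}\to0$ as $\varepsilon\downarrow0$.

Even for a simplex, exponentially many inequalities may bring almost no gain.

**Example 2** Let $n=2k$ and $M\ge1$, and consider the simplex
$$Q_M:=\Big\{(y,w)\in\mathbb R^k\times\mathbb R^k\ \Big|\ |y_i|\le Mw_i\ (i=1,\dots,k),\ \textstyle\sum_iw_i\le1\Big\}.$$
For each $s\in\{-1,1\}^k$, the vectors $a_0=(0,\mathbf 1)$ and $a_i=(s_ie_i/M,-e_i)$, $i=1,\dots,k$, generate a normal cone containing $u=(s,0)/\sqrt k$. Up to scaling, a nonzero vector of its relative boundary is $v=\sum_{i=0}^k\lambda_ia_i$ with $\min\lambda_i=0$ and $\max\lambda_i=1$. Then $u'v\le\sqrt k/M$ and $\|v\|\ge1/\sqrt2$. So these $2^k$ cones have aperture at most $\sqrt n/M$.

On the other hand, $Q_M$ lies between the balls of radii $1/(\sqrt2\,n)$ and $\sqrt2M$ centered at $(0,\mathbf 1/n)$. Moving an infeasible point toward this center shows that the unit facet description has $H$ at most the ratio of the radii. Hence
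$$M/\sqrt n\le\kappa_N(Q_M)\le2nM\qquad\text{for }n+1\le N\le2^{n/2}+n,$$
whereas $\kappa_N(Q_M)\le\sqrt n$ for $N\ge2^{n+1}$.

## 4 Apertures and elimination

We first show that a cone of small aperture is pierced by most flags. Conversely, all cones pierced by one flag can be given small apertures simultaneously.

Let $g_1,\dots,g_{n+1}$ be independent standard Gaussian vectors in $\mathbb R^n$. The *random flag* is given by
$$V_k:=\{g_1,\dots,g_{n-k}\}^\perp.$$
It has the distribution of the coordinate flag of a uniformly random orthonormal basis. If $E$ is a pointed cone of dimension $j$, then almost surely there is a unique unit vector $v_E\in L_E$ with
$$g_1'v_E=\dots=g_{j-1}'v_E=0,\qquad g_j'v_E>0.\tag{11}$$
It spans $L_E\cap V_{n-j+1}$. By rotational invariance, it is uniformly distributed on the unit sphere of $L_E$.

**Lemma 4** *The random flag pierces a pointed cone $C$ with probability at least $1-\sqrt n\,\rho(C)$.*

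*Proof* The convex set $\{v\in L_C\mid u_C'v>\rho(C)\|v\|\}$ contains $u_C\in\operatorname{ri}C$ and misses $\operatorname{rbd}C$. It is therefore contained in $\operatorname{ri}C$. Thus $C$ is pierced whenever $|u_C'v_C|>\rho(C)$, and (5) applies. □

**Lemma 5** *Let $\mathcal V$ be a flag, and let $e_1,\dots,e_n$ be an orthonormal basis with $V_k=\operatorname{span}\{e_1,\dots,e_k\}$. Define $S_M$ by $S_Me_k=M^ke_k$. If $\mathcal V$ pierces the pointed cone $C$, then $\rho(S_MC)=O(1/M)$ as $M\to+\infty$.*

*Proof* We may assume $j:=\dim C\ge2$. Let $k_1<\dots<k_j$ be the indices at which $\dim(L_C\cap V_k)$ increases, with $V_0:=\{0\}$. Choose $w_i\in(L_C\cap V_{k_i})\setminus V_{k_i-1}$, taking the piercing vector as $w_1$. These vectors form a basis of $L_C$.

The closed cone $\operatorname{rbd}C$ meets the line $\mathbb Rw_1$ only at the origin. By compactness, there is $c_1>0$ such that
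$$|t_1|\le c_1\max_{i\ge2}|t_i|\qquad\text{whenever }\textstyle\sum_it_iw_i\in\operatorname{rbd}C.$$
The vectors $\hat w_i:=M^{-k_i}S_Mw_i$ converge to nonzero multiples of the distinct basis vectors $e_{k_i}$. Each $v\in\operatorname{rbd}S_MC$ can be written as $\sum_is_i\hat w_i$, with $s_i=M^{k_i}t_i$ and $t$ as above. So, for large $M$,
$$|s_1|\le\frac{c_1}M\max_{i\ge2}|s_i|\le\frac{c_2}M\|v\|.$$

Let $u\in S_ML_C$ be the unit vector orthogonal to $\hat w_2,\dots,\hat w_j$ with $u'\hat w_1>0$. Then
$$u'v=s_1\,u'\hat w_1\le c_3\|v\|/M\qquad\text{for all }v\in\operatorname{rbd}S_MC,$$
where $c_2$ and $c_3$ do not depend on $M$.

The convex set $\{v\in S_ML_C\mid u'v>c_3\|v\|/M\}$ therefore misses $\operatorname{rbd}S_MC$. For large $M$ it contains $u$. It also contains $\hat w_1\in\operatorname{ri}S_MC$, because $u'\hat w_1/\|\hat w_1\|\to1$. Hence $u\in S_MC$ and $\rho(S_MC)\le\beta_{S_MC}(u)\le c_3/M$. □

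Lemma 3 may lose a factor in each dimension. The next lemma avoids this loss by treating all faces of a cone at once. From now on, $\theta$ is uniformly distributed on the unit sphere of $\mathbb R^n$.

**Lemma 6** *Let $C\subset\mathbb R^n$ be a pointed cone, $u\in C$ a unit vector and $0<\tau\le1$. With probability at least $\Pr\{\theta_1\ge\tau\}$, the random flag pierces some nonzero face of $C$ with a piercing vector $v$ such that $u'v\ge\tau$.*

*Proof* Let $E$ be a face of $C$ of dimension $j\ge1$, and put $E^\diamond:=C^\circ\cap L_E^\perp$. This cone spans $L_E^\perp$, and every $\xi\in\operatorname{ri}E^\diamond$ satisfies
$$\xi'v=0\ \text{ for }v\in E,\qquad\xi'v<0\ \text{ for }v\in C\setminus E.\tag{12}$$
Write $g_i=p_i+q_i$ with $p_i\in L_E$ and $q_i\in L_E^\perp$. Almost surely $p_{j+1}=\sum_{i\le j}c_ip_i$ for unique scalars $c_i$. Define
$$\xi_E:=g_{j+1}-\sum_{i\le j}c_ig_i=q_{j+1}-\sum_{i\le j}c_iq_i,$$
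and consider the event
$$A_E:=\{v_E\in\operatorname{ri}E,\ \ u'v_E\ge\tau,\ \ \xi_E\in\operatorname{ri}E^\diamond\}.$$
On $A_E$ the face $E$ is pierced as required. It suffices to show that these events are disjoint and that their probabilities add up to at least $\Pr\{\theta_1\ge\tau\}$.

Suppose that $A_E$ and $A_G$ both occur, with $E\ne G$ and $j=\dim E\le\dim G$. Since $v_G\in\operatorname{ri}G$, we have $v_G\notin E$, so $\xi_E'v_G<0$ by (12). If $\dim G>j$, then (11) gives $\xi_E'v_G=g_{j+1}'v_G\ge0$, a contradiction. If $\dim G=j$, then also $\xi_G'v_E<0$. The vector
$$w:=\frac{v_G}{g_j'v_G}-\frac{v_E}{g_j'v_E}$$
is orthogonal to $g_1,\dots,g_j$. Hence $g_{j+1}'w=\xi_E'w<0$ and $g_{j+1}'w=\xi_G'w>0$, again a contradiction. So the events are disjoint.

Now $v_E$ and the $c_i$ depend only on the $p_i$, which are independent of the $q_i$. Conditionally on the $p_i$, the vector $\xi_E$ is a positive multiple of a standard Gaussian vector of $L_E^\perp$. Let $g=p+q$ be a standard Gaussian vector of $\mathbb R^n$, split in the same way. Then
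$$\Pr(A_E)=\Pr\{p\in\operatorname{ri}E,\ \ u'p\ge\tau\|p\|,\ \ q\in E^\diamond\}.$$
By Moreau's decomposition, $\Pi_Cg\in\operatorname{ri}E$ if and only if $p\in\operatorname{ri}E$ and $q\in E^\diamond$, and in that case $\Pi_Cg=p$. Summing over the faces gives
$$\sum_E\Pr(A_E)=\Pr\{\Pi_Cg\ne0,\ \ u'\Pi_Cg\ge\tau\|\Pi_Cg\|\}.$$
Since $u\in C$ and $g-\Pi_Cg\in C^\circ$, we have $u'\Pi_Cg\ge u'g$. Also $\|\Pi_Cg\|\le\|g\|$. The last event therefore contains $\{u'g\ge\tau\|g\|>0\}$, whose probability is $\Pr\{\theta_1\ge\tau\}$. □

**Theorem 3** *Let $P\subsetneq\mathbb R^n$ be a full-dimensional polyhedron with $m$ facets.*

(i) *For every $x\in\mathbb R^n$ and $0<\tau\le1$, the random flag $\mathcal V$ satisfies*
$$\Pr\{r_{\sigma(P,\mathcal V)}(x)\ge\tau\,d(x,P)\}\ge\Pr\{\theta_1\ge\tau\}.$$

(ii) *If $\sigma$ is the union of the elimination systems of $\ell$ independent random flags, then*
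$$\Pr\{H(\sigma)\le3\sqrt n\}\ge1-(13m\sqrt n)^n(3/4)^\ell.$$

*Proof* (i) We may assume $x\notin P$. Let $z$ be its projection onto $P$. Apply Lemma 6 to $C(z)$ and $u=(x-z)/\|x-z\|$, and use Lemma 1 and (10).

(ii) Each maximal cone of $\mathcal C(P)$ corresponds to a minimal face of $P$, which is an intersection of at most $n$ facets. So there are at most $m^n$ maximal cones. In the set of unit vectors of each of them, choose a $1/(6\sqrt n)$-net. The usual volume argument gives such a net with at most $(1+12\sqrt n)^n\le(13\sqrt n)^n$ points.

By (5), $\Pr\{\theta_1\ge1/(2\sqrt n)\}\ge1/4$. Lemma 6 and a union bound show that the following holds with the stated probability: for every maximal cone $C$ and every point $u$ of its net, $\sigma$ has a normal $v\in C$ with $u'v\ge1/(2\sqrt n)$. In that event, every unit vector $u\in C$ admits a normal $v\in C$ of $\sigma$ with $u'v\ge1/(3\sqrt n)$.

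To conclude we need $v$ to be active at the projection of the point under consideration, so we apply the same argument to all cones of $\mathcal C(P)$ and not only to the maximal ones. The count is unchanged, because every nonempty proper face of $P$ is an intersection of at most $n$ facets, whence $|\mathcal C(P)|\le m^n$. Now take $x\notin P$ with projection $z$. Using $C=C(z)$ and (10), we obtain $r_\sigma(x)\ge d(x,P)/(3\sqrt n)$. □

For comparison, the usual description of a cube has $H=\sqrt n$.

## 5 Thresholds

We can now prove the main result. Put
$$\kappa_N^*(P):=\sup_{Q\in\operatorname{Aff}(P)}\kappa_N(Q),\qquad\ell(m,n):=\lceil4n\ln(13m\sqrt n)\rceil.$$

**Theorem 4** *Let $P\subsetneq\mathbb R^n$ be a full-dimensional polyhedron with $m$ facets, and write $\Phi=\Phi(P)$.*

(i) *If $N<\Phi$, then $\kappa_N^*(P)=+\infty$.*

(ii) *If $N\ge\Phi$, then*
$$\kappa_N^*(P)\le n^{n/2}\Big(\frac{N+1}{N+1-\Phi}\Big)^{n-1}.$$

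(iii) *If $N\ge\ell(m,n)\,\Phi$, then $\kappa_N^*(P)\le3\sqrt n$.*

*Proof* (i) Choose a flag that pierces $\Phi$ cones of $\mathcal C(P)$, and let $S_M$ be as in Lemma 5. Since $S_M$ is symmetric, the normal cones of $S_M^{-1}P$ are the cones $S_MC$ with $C\in\mathcal C(P)$. At least $\Phi\ge N+1$ of them have aperture $O(1/M)$. By the lower bound in (9), $\kappa_N(S_M^{-1}P)\to+\infty$.

By Lemma 1, all members of $\operatorname{Aff}(P)$ have the same $\Phi$, and they also have the same $m$. It thus suffices to prove (ii) and (iii) for $\kappa_N(P)$.

(ii) Suppose $N<f$. By Lemma 4, the expected number of cones among $C_1,\dots,C_{N+1}$ pierced by the random flag is at least $(N+1)(1-\sqrt n\,\rho_{N+1})$. No flag pierces more than $\Phi$ cones, so
$$\rho_{N+1}\ge\frac{N+1-\Phi}{(N+1)\sqrt n}.$$
This also holds for $N\ge f$, where $\rho_{N+1}=1$. Now apply (9).

(iii) Since $3/4<e^{-1/4}$, the probability in Theorem 3(ii) is positive for $\ell=\ell(m,n)$. Each of the $\ell$ elimination systems has at most $\Phi$ inequalities. □

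Next we estimate the threshold. Let $\Phi(m,n)$ be the maximum of $\Phi(P)$ over the full-dimensional polyhedra $P\subsetneq\mathbb R^n$ with at most $m$ facets. For fixed $n$, planar projections with the order of $m^{\lfloor n/2\rfloor}$ edges are due to Amenta and Ziegler [2]. To obtain a bound that is explicit in $n$, we use a version of the folding construction of [3, 17].

**Theorem 5** (i) *If $m\ge2n\ge4$ and $\nu:=\lfloor n/2\rfloor$, then*
$$\lfloor m/n\rfloor^{\nu}\le\Phi(m,n)\le2^{n+1}\binom m\nu.$$
*Moreover, every full-dimensional $P\subsetneq\mathbb R^n$ with at most $m$ facets has a description with at most $2^{n+1}\binom m\nu$ inequalities and $H\le\sqrt n$.*

(ii) *If a full-dimensional polyhedron $P\subset\mathbb R^n$ has a vertex lying on exactly $n$ facets, then $\Phi(P)\ge3^{\lfloor n/3\rfloor}$.*

*Proof* (i) Factor out the lineality space of $P$ and, if necessary, truncate by one half-space containing all vertices in its interior. This gives a polytope of dimension $j\le n$, with at most $m+1$ facets and at least as many faces as $P$. The case $j=1$ is trivial. For $j\ge2$, the upper bound theorem [18] says that it has no more faces than the dual of the cyclic $j$-polytope with $m+1$ vertices. This dual is simple and has at most $2\binom m\nu$ vertices, each of which lies in $2^j$ faces. Hence $\Phi(P)\le f\le2^{n+1}\binom m\nu$, and Theorem 2 gives the assertion on $H$.

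For the lower bound, put $q:=\lfloor m/\nu\rfloor-1$, so that $q>m/n\ge2$. Define
$$\alpha_i:=\pi/q^i,\qquad e(\gamma):=(\cos\gamma,\sin\gamma)',\qquad\phi_i(\gamma):=d(\gamma,2\alpha_i\mathbb Z).$$
Consider the following $\nu(q+1)\le m$ inequalities in $z_1,\dots,z_\nu\in\mathbb R^2$, where $j=0,\dots,q$:
$$e(j\alpha_i)'z_i\le e(\phi_i(j\alpha_i))'z_{i+1}\quad(i<\nu),\qquad e(j\alpha_\nu)'z_\nu\le1.$$
If $n$ is odd, add one free variable. The point $z_i=2^{i-\nu-1}e(\alpha_{i-1}/2)$ satisfies all the inequalities strictly, so the solution set is full-dimensional. Let $R$ be its projection onto the $z_1$-plane.

First, $R$ contains $e(\gamma_1)$ for every $\gamma_1\in[0,\pi]$. Indeed, put $\gamma_{i+1}:=\phi_i(\gamma_i)$ and $z_i:=e(\gamma_i)$. This point is feasible because $\phi_i$ is 1-Lipschitz and the cosine decreases on $[0,\pi]$.

Second, every feasible point satisfies
$$e(\gamma)'z_i\le1\qquad\text{for }\gamma\in\alpha_\nu\mathbb Z\cap[0,\alpha_{i-1}].\tag{13}$$
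For $i=\nu$ these are constraints of the system. For $i<\nu$, choose $j<q$ with $\gamma\in[j\alpha_i,(j+1)\alpha_i]$. Then $e(\gamma)$ is a nonnegative combination of $e(j\alpha_i)$ and $e((j+1)\alpha_i)$. On this arc, $e(\gamma)\mapsto e(\phi_i(\gamma))$ is the restriction of a rotation or a reflection. Combining the two corresponding constraints gives $e(\gamma)'z_i\le e(\phi_i(\gamma))'z_{i+1}$. Since $\phi_i(\gamma)\in\alpha_\nu\mathbb Z\cap[0,\alpha_i]$, (13) follows by downward induction.

Thus each point $e(l\alpha_\nu)$ with $0<l<q^\nu$ lies on the boundary of $R$. The only supporting line of $R$ there is the tangent to the circle, so that line carries an edge. Hence $R$ has at least $q^\nu-1\ge\lfloor m/n\rfloor^\nu$ edges, and any flag through the $z_1$-plane gives the bound.

(ii) We may assume $n\ge3$. Let $a_1,\dots,a_n$ be the facet normals at the vertex. Split the indices into $\lfloor n/3\rfloor$ blocks of size at least three. Let $V$ be the subspace of the vectors $\sum_t\lambda_ta_t$ whose coefficients have the same sum in every block. If $I$ contains exactly one index from each block, then $\operatorname{span}\{a_t,\ t\in I\}\cap V$ is the line through $\sum_{t\in I}a_t$. So every flag through $V$ pierces all the normal cones $\operatorname{cone}\{a_t,\ t\in I\}$. □

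So far the added inequalities may depend on $b$. We now consider left preconditioners that depend only on the matrix $a\in\mathbb R^{n\times m}$. Let $\hat\kappa_N(a)$ be the infimum of the constants $\kappa$ for which there is a nonnegative matrix $W$, with at most $N$ rows $\mu'$, each satisfying $\|a\mu\|\le1$, such that
$$d(x,\mathcal F_a(b))\le\kappa\,\big\|[W(a'x-b)]_+\big\|_\infty\quad\text{for all }x\text{ and all }b\text{ with }\mathcal F_a(b)\ne\emptyset.$$
No interior point is required here. Let $\mathcal I(a)$ be the family of nonempty index sets of linearly independent columns, and put $C_I:=\operatorname{cone}\{a_t,\ t\in I\}$. Let $\hat\Phi(a)$ be the largest number of sets $I\in\mathcal I(a)$ whose cones are pierced by one flag.

**Theorem 6** *Let $a\in\mathbb R^{n\times m}$ have nonzero columns.*

(i) *For $N\ge m$, the estimates (9) hold for $\hat\kappa_N(a)$, where $\rho_1\le\rho_2\le\cdots$ now lists the apertures $\rho(C_I)$, $I\in\mathcal I(a)$, followed by ones.*

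(ii) *The three assertions of Theorem 4 hold with $\hat\Phi(a)$ in place of $\Phi$, and with $\sup\{\hat\kappa_N(Sa)\mid S\text{ invertible}\}$ in place of $\kappa_N^*(P)$.*

*Proof* Let $W$ have at most $N$ rows. As before, every admissible $\kappa$ is at least one. If $N<|\mathcal I(a)|$, then one of the first $N+1$ sets $I$ is not the support of any row. Take $b_t=0$ for $t\in I$ and $b_t=1$ otherwise. The normal cone to $\mathcal F_a(b)$ at the origin is $C_I$. A row $\mu'$ active at the origin has support strictly contained in $I$, so $a\mu\in\operatorname{rbd}C_I$. Testing with $x=\varepsilon u_{C_I}$ gives $\kappa\ge1/\rho_{N+1}$. This argument also covers $N<m$.

Conversely, every unit vector $v\in\operatorname{ri}C_I$ equals $a\mu$ for a unique $\mu\ge0$ with support $I$. We use $\mu'$ as the row associated with $I$ and $v$. Let $x\notin\mathcal F_a(b)$ have projection $z$. By Carathéodory's theorem, $x-z\in C_J$ for some $J\in\mathcal I(a)$ with $J\subset T(z)$. The nonzero faces of $C_J$ are the cones $C_I$ with $\emptyset\ne I\subset J$, and their rows satisfy
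$$\mu'(a'x-b)=v'(x-z).$$
This identity replaces (10), so Lemma 3 gives the upper bound in (i).

Since $|\mathcal I(a)|\le m^n$, the net argument of Theorem 3(ii) applies to the cones $C_J$. Finally, the cones associated with $Sa$ are the $SC_I$, so $\hat\Phi(Sa)=\hat\Phi(a)$. The proof of Theorem 4 now gives (ii). □

**Remark 2** (Lower-dimensional polyhedra) Suppose that $P$ has codimension $p\ge1$ and is not an affine subspace. Write $P_0$ for $P$ regarded as a subset of its affine hull. Then
$$\kappa_N(P_0)\le\kappa_{N+p+1}(P)\le\big(p^2+\kappa_N(P_0)^2\big)^{1/2},$$
so the threshold in (4) becomes $\Phi(P_0)+p+1$.

For the first inequality, take any description of $P$. The normals of the inequalities that are tight on all of $P$ positively span $(P-P)^\perp$, so there are at least $p+1$ of them. Delete these and restrict the others to the affine hull.

For the second, append to a description of $P_0$ the $p+1$ supporting inequalities whose normals form a regular simplex inscribed in the unit sphere of $(P-P)^\perp$. This simplex has inradius $1/p$, and Pythagoras' theorem gives the bound.

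**Remark 3** (On linear matrix inequalities) For these semi-infinite systems a finite threshold need not exist. The cylinders
$$X_M:=\{(y,w)\in\mathbb R^2\times\mathbb R\mid\|y/M-we_1\|\le1,\ |w|\le1\},\qquad M\ge1,$$
are affinely equivalent, and each is defined by a linear matrix inequality. Suppose they had descriptions $\mathcal A_M(x)\preceq B_M$ of a fixed order, with $\|\mathcal A_M(x)\|\le\|x\|$ and
$$d(x,X_M)\le\kappa\,[\lambda_{\max}(\mathcal A_M(x)-B_M)]_+$$
for a fixed $\kappa$. Let $Z$ be the projection of $X_1$ onto the $y$-plane, and put $Z_M:=\{y\mid\mathcal A_M(My,0)\preceq B_M+I\}$. Since $Z$ contains the unit disc, $Z\subset Z_M\subset(1+\kappa/M)Z$.

As $B_M\succeq0$, a congruence gives $Z_M=\{y\mid y_1D_1^M+y_2D_2^M\preceq I\}$, and necessarily $\|D_i^M\|\le1$. Passing to a convergent subsequence shows that $Z$ is a spectrahedron. This is impossible, since all faces of a spectrahedron are exposed [22], whereas $(1,1)$ is a nonexposed extreme point of $Z$.

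## 6 Conclusions and further research

The following table summarizes the results for a full-dimensional polyhedron $P\subsetneq\mathbb R^n$ with $m$ facets and $f$ nonempty proper faces.

| Number of inequalities | Worst constant over $\operatorname{Aff}(P)$ |
|---|---|
| $N<\Phi(P)$ | $\kappa_N^*(P)=+\infty$ |
| $N=\Phi(P)$ | $\kappa_N^*(P)\le n^{n/2}(\Phi(P)+1)^{n-1}$ |
| $N\ge\ell(m,n)\,\Phi(P)$ | $\kappa_N^*(P)\le3\sqrt n$ |
| $N\ge f$ | $\kappa_N^*(P)\le\sqrt n$ |

We close with some comments.

- The radius of robust subregularity is an inner radius of the tangent cone, and redundant inequalities leave it unchanged. The best subregularity modulus is governed by outer radii, and every face of small aperture requires an inequality of its own.
- Our results concern the size of descriptions and not the time needed to compute them. By Theorem 5(ii), the threshold is exponential in $n$ as soon as $P$ has a nondegenerate vertex.
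- We do not know whether a constant polynomial in $n$ can be reached with $O(\Phi(P))$ inequalities, that is, whether the factor $\ell(m,n)$ can be removed.
- Theorem 5 determines $\Phi(m,n)$ only up to a factor exponential in $n$. Its exact value is left open.
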